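# Optimal Superlinear Convergence with Inexact Proximity Operators for Almost Every Tilt of a Hilbert–Schmidt Composite Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many inexact proximity operators are needed to find a stationary point of $f+\phi$ in a separable Hilbert space. The term $\phi$ is any proper, closed and convex function. The term $f$ may be nonconvex, but its gradient must be a positive multiple of the identity plus a Lipschitz map into a subspace with Hilbert–Schmidt embedding. For almost every linear tilt drawn from the Gaussian law of that subspace, a randomized secant method accelerates any convergent run of the inexact proximal trust-region method to an error of $N^{-(1/2-o(1))N}$ after $N$ proximal and gradient evaluations. No semismoothness, generalized Jacobian or second-order condition is used. When the Lipschitz part of the gradient is monotone, the bound holds with high probability, uniformly in $\phi$ and in the dimension, for bounded data. Lower bounds show that the exponent $1/2$ cannot be improved and that no Schatten class of order $p>2$ can replace the Hilbert–Schmidt class.

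## 1. Introduction

This paper concerns the number of proximal evaluations needed to compute a stationary point of

$$\min_{x\in X}\ \Big\{F_a(x):=f(x)+\phi(x)-\tfrac1r\langle a,x\rangle\Big\}.\tag{1.1}$$

Here $X$ is a separable Hilbert space, $f$ is smooth, $\phi$ is convex, $r>0$ is fixed and $a\in X$ is a perturbation of the data. In PDE-constrained optimization, each gradient of $f$ costs PDE solves. The proximity operator of a term such as the total variation requires an inner iteration of its own.

Baraldi, Kouri and Maia [3] prove that a proximal trust-region method tolerates inexact proximity operators, in the sense that the stationarity measure has lower limit zero. They give no rate. They also leave out the dogleg solver, variants of which need the generalized Jacobian of the proximity operator. An inexact evaluation does not supply that object. It is therefore natural to ask how much of the speed of Newton's method can be had from inexact values alone, in function space and for arbitrary $\phi$.

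Existing superlinear theory does not answer this. Proximal Newton results [2, 13] count outer iterations, each containing an increasingly accurate subproblem solve. Semismooth Newton methods [12] need semismoothness and generalized Jacobians. Quasi-Newton methods for the proximal residual [4] need strict differentiability at the solution. Broyden's method is known to converge superlinearly for smooth equations in Hilbert space [18], and at the rate $(\mathrm{const}/\sqrt N)^N$ for smooth equations in $\mathbb R^n$ [14].

Tilting is a classical way to remove degeneracy [9], but it does not produce these hypotheses. For example, let $\phi''$ be the characteristic function of a subset of $\mathbb R$ such that both the set and its complement have positive measure in every interval. Then the proximity operator is nowhere semismooth and nowhere strictly differentiable.

We prove three results. The first two use the Hilbert–Schmidt structure in Assumption 2.1 and the associated Gaussian law for $a$.

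1. For almost every $a$, a convergent trust-region run can be accelerated to reach accuracy $\epsilon$ in $(2+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)$ inexact evaluations (Theorem 3.1).
2. If $f-\frac1{2r}\|\cdot\|^2$ is convex and the data are bounded, this count holds with high probability, uniformly over $\phi$ and over the mesh (Theorem 3.2).
3. The constant 2 is optimal. It becomes unattainable if the Hilbert–Schmidt class is replaced by a Schatten class of any order $p>2$ (Theorems 4.1 and 4.2).

These are asymptotic oracle bounds. They count neither linear algebra nor the work inside an evaluation, and we make no claim about practical performance.

The starting point is the principle, due to Dorronsoro [8], that a Lipschitz map is nearly affine at most scales. In infinite dimensions this is not enough. The Jacobian cannot be rebuilt by finite differences, and the iterates may be drawn into the small set where the map is far from affine. We overcome the first obstacle by revealing $a$ to the algorithm gradually, in the spirit of stochastic localization [11], so that Broyden's update [6] tracks a martingale. For the second, we show that each iterate is a nearly measure-preserving function of the solution. This step builds on a Lusin-type inequality of Ambrosio, Brué and Trevisan [1] and on ideas from Ramer's change of variables [16].

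Section 2 contains the assumptions and the Gaussian estimates. Section 3 presents and analyzes the method. Section 4 proves the lower bounds.

## 2. Preliminaries

The norm of $X$ is $\|\cdot\|$. The norm of the space $V$ below is $|\cdot|$.

**Assumption 2.1 (Problem data).**

1. The function $\phi$ is proper, closed and convex, and $f$ is Fréchet differentiable near $\operatorname{dom}\phi$.
2. A Hilbert space $V$ is densely embedded in $X$, and the embedding is Hilbert–Schmidt.
3. The map $c(x):=r\nabla f(x)-x$ sends $\operatorname{dom}\phi$ into $V$ and satisfies $|c(x)-c(x')|\le\|x-x'\|$.

Any known Lipschitz constant can be scaled to one by rescaling the norm of $V$. The model case is

$$f(x)=\tfrac\alpha2\|x\|^2+J(Kx),\qquad r=1/\alpha,\qquad V=\operatorname{ran}K^*,$$

where $\nabla J$ is Lipschitz and $K$ is injective and Hilbert–Schmidt. The Poisson solution operator and the Helmholtz filter on $L^2(\Omega)$ qualify for bounded Lipschitz domains in dimension at most three. In finite dimensions, every $f$ with Lipschitz gradient qualifies. In infinite dimensions the assumption needs the quadratic term, which the topology optimization example of [3] lacks.

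Choose an orthonormal basis $(e_n)$ of $V$ that is orthogonal in $X$, with $\sigma_n:=\|e_n\|$ nonincreasing. Put $T:=\sum_n\sigma_n^2<\infty$, and let $\Pi_m$ project onto the first $m$ basis vectors. We write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm on $V$ and set

$$\mathcal E:=\{E:X\to V\text{ linear}\ :\ |Ev|\le\|v\|\text{ for all }v\}.$$

This is a closed convex set of Hilbert–Schmidt operators on $V$. Its members satisfy $|Ee_n|\le\sigma_n$.

A *white noise* is $\xi=\sum_n\xi^ne_n\in X$ with independent standard normal coefficients. Its law is $\gamma$, and $N(m,s^2)$ is the law of $m+s\xi$. The tilt has law

$$\mu:=N(a_0,\theta^2),$$

where $a_0\in X$ and $\theta>0$ are arbitrary. For a tracking functional $J$, this amounts to adding white noise of any positive intensity to the target.

### 2.1. The Normal Map and Inexact Evaluations

Let $P:=\operatorname{Prox}_{r\phi}$ and define

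$$C:=c\circ P,\qquad G:=I+C,\qquad R(v):=v+C(a+v).$$

The map $C:X\to V$ is 1-Lipschitz, and $G$ is Robinson's normal map [17]. A point $x$ is stationary for (1.1) exactly when $x=P(a-c(x))$. Thus stationary points $x^*$ correspond to zeros $v^*\in V$ of $R$, and to solutions $z^*=a+v^*$ of $G(z)=a$, through $v^*=-c(x^*)$ and $x^*=P(z^*)$.

As in [3], $u\approx_1P(z)$ with $\varepsilon$-precision means that $u$ solves the proximal problem to within $\varepsilon^2/(2r)$ in value. Then $u\in\operatorname{dom}\phi$ and $\|u-P(z)\|\le\varepsilon$.

An *evaluation with tolerance* $\varepsilon$ computes such a $u$ with precision $\varepsilon/2$, and then computes $c(u)$ to within $\varepsilon/2$ in $V$. Its result satisfies $|\widetilde C(z)-C(z)|\le\varepsilon$. We require $\widetilde C$ to be a Borel function of $(z,\varepsilon)$. Its errors are otherwise arbitrary.

### 2.2. Dimension-Free Gaussian Estimates

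We use four standard facts. See [5] for the first three and [15] for the last.

**(G1)** $\mathbb P(\|\xi\|\ge\tau)\le2e^{-\tau^2/(4T)}$.

**(G2)** For $k\in V$, the total variation distance between $N(m,s^2)$ and $N(m+k,s^2)$ is at most $|k|/s$.

**(G3)** Let $(\xi_i)$ be independent white noises, independent of a random element $Z$. Let $k_i\in V$ be determined by $Z,\xi_1,\dots,\xi_{i-1}$. Then, for measurable $\mathcal N$,

$$\mathbb P\Big((Z,(\xi_i+k_i)_i)\in\mathcal N,\ \sum_i|k_i|^2\le A\Big)\le e^{A/2}\,\mathbb P\big((Z,(\xi_i)_i)\in\mathcal N\big)^{1/2}.$$

This is Girsanov's formula for the shifts stopped before their squared sum exceeds $A$, followed by the Cauchy–Schwarz inequality.

**(G4)** A Lipschitz map $X\to V$ is Gâteaux differentiable outside a Borel set that is null for every nondegenerate Gaussian measure.

The first lemma says that a small Hilbert–Schmidt perturbation of the identity cannot push much mass into a small set.

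**Lemma 2.2.**

1. Let $\gamma$ be standard Gaussian on $\mathbb R^M$, let $h:\mathbb R^M\to\mathbb R^M$ be Lipschitz, and let $|h|\le A$ on a Borel set $\Gamma$. Suppose that, for some inner product on $\mathbb R^M$, $h|_\Gamma$ is $\frac14$-Lipschitz and $\nabla h$ has Hilbert–Schmidt norm at most $\frac14$ almost everywhere on $\Gamma$. Then, for Borel $W$,
$$\gamma\{x\in\Gamma:x+h(x)\in W\}\le\sqrt2\,e^{A^2/2}\gamma(W)^{1/2}.$$
2. Let $h:X\to V$ be $\Lambda$-Lipschitz, with $\Pi_mh=0$ and $\Lambda^2\sum_{n>m}\sigma_n^2\le\frac1{16}$ for some $m\ge0$. Then, for Borel $W$,
$$\mu\{y:|h(y)|\le A\theta,\ y+h(y)\in W\}\le\sqrt2\,e^{A^2/2}\mu(W)^{1/2}.$$

*Proof.* Let $\Gamma'$ be the set measured in part 1, and put

$$J_\pm:=|\det(I\pm\nabla h)|\,e^{\mp\langle x,h\rangle-|h|^2/2}.$$

Both maps $I\pm h$ are injective on $\Gamma$. The area formula therefore gives $\int_{\Gamma'}J_+\,d\gamma\le\gamma(W)$ and $\int_{\Gamma'}J_-\,d\gamma\le1$. By Schur's inequality, the eigenvalues $\nu_n$ of $\nabla h$ satisfy $\sum|\nu_n|^2\le\frac1{16}$. Hence

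$$J_+J_-=e^{-|h|^2}\prod_n|1-\nu_n^2|\ge\tfrac12e^{-A^2}.$$

Applying the Cauchy–Schwarz inequality to $\int_{\Gamma'}\sqrt{J_+J_-}\,d\gamma$ proves part 1.

For part 2, translate and scale so that $\mu=\gamma$. On each slice $y+\operatorname{ran}\Pi_M$, apply part 1 to $\Pi_Mh$ with the inner product of $X$. Integrating over slices with Jensen's inequality gives the claim with $y+\Pi_Mh(y)$ in place of $y+h(y)$. Letting $M\to\infty$ proves it for open $W$ by Fatou's lemma. Outer regularity gives the general case. ∎

The next lemma is a vector-valued form of the inequality in [1]. We include a proof.

**Lemma 2.3.** Let $g:\mathbb R^M\to\mathbb R^M$ be Lipschitz and $C^1$, with $\int\|\nabla g\|_{HS}^2\,d\gamma\le\eta^2$. For each $\lambda>0$ there is a Borel set $\Gamma$ with $\gamma(\Gamma^c)\le(7\eta/\lambda)^2$ on which $g$ is $\lambda$-Lipschitz and $\|\nabla g\|_{HS}\le\lambda$.

*Proof.* Let $\mathcal O_\tau$ be the Ornstein–Uhlenbeck semigroup and $\psi:=\|\nabla g\|_{HS}$. Set

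$$H_1^2:=\int_0^\infty|\partial_\tau\mathcal O_\tau g|^2\,d\tau,\qquad H_2^2:=\sup_{t>0}\frac1t\int_0^t\mathcal O_\tau(\psi^2)\,d\tau\ \ge\psi^2,$$

and let $\Gamma:=\{\max(H_1,H_2)\le\lambda/5\}$. Hermite expansion gives $\int H_1^2\,d\gamma\le\eta^2/2$. Hopf's maximal ergodic inequality [10, VIII.7] gives $\gamma(H_2^2>t)\le\eta^2/t$. These imply the bound on $\gamma(\Gamma^c)$.

Let $x,x'\in\Gamma$ and $\rho:=|x-x'|$. Choose $\tau\in[\rho^2,2\rho^2]$ with $\mathcal O_\tau(\psi^2)(x)\le2H_2(x)^2$. For $|y-x|\le\rho$, the Cameron–Martin formula and the Cauchy–Schwarz inequality give

$$\|\nabla\mathcal O_\tau g(y)\|_{HS}\le\mathcal O_\tau\psi(y)\le e^{1/4}\big(\mathcal O_\tau(\psi^2)(x)\big)^{1/2}.$$

Also $|g-\mathcal O_\tau g|\le\sqrt\tau H_1$. Therefore

$$|g(x)-g(x')|\le\sqrt2\,\rho\big(H_1(x)+H_1(x')+e^{1/4}H_2(x)\big)\le\lambda\rho.\qquad∎$$

The central estimate combines these lemmas. It shows that a nonlinearity that is small in mean square acts as a small Lipschitz map along most orbits of a fixed-point iteration.

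**Proposition 2.4.** Let $g:X\to V$ be Lipschitz, with continuous partial derivatives along each $e_n$ and $\int\|\nabla g\|_{HS}^2\,d\gamma\le\eta^2$. Let $L:X\to V$ be bounded and linear with $\|L\|_{HS}\le\frac1{16}$. Fix $\pi\in X$ and define

$$h_0(x):=\pi-x,\qquad h_{l+1}(x):=Lh_l(x)+g(x)-g(x+h_l(x)).$$

Let $0<\lambda\le\frac1{16}$, $A>0$ and $w\in\mathbb N$. Outside a set of $\gamma$-measure at most $17we^{A^2/2}\eta/\lambda$, the condition $|h_1(x)|<A$ implies

$$|g(x+h_{l+1})-g(x+h_l)|\le\lambda|h_{l+1}-h_l|\qquad(1\le l<w).\tag{2.1}$$

*Proof.* Suppose first that $X$ is finite dimensional. Take $\Gamma$ from Lemma 2.3 and put

$$\Gamma_1:=\Gamma\cap\{|h_1|<A\},\qquad\Gamma_{l+1}:=\{x\in\Gamma_l:x+h_l(x)\in\Gamma\}.$$

We claim that on $\Gamma_l$ the map $h_l$ is $\frac14$-Lipschitz, with $\|\nabla h_l\|_{HS}\le\frac14$ and $|h_l|\le A$.

For $l=1$ this holds because $h_1=\text{const}-Lx+g(x)$. On $\Gamma_{l+1}$, both $x$ and $x+h_l(x)$ lie in $\Gamma$. The Lipschitz constant of $h_{l+1}$ and the norm of its gradient are then at most $\frac1{64}+\lambda+\frac54\lambda\le\frac14$. Moreover, $|h_{l+1}|\le\frac18|h_l|$. This proves the claim.

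Lemma 2.2 now gives $\gamma(\Gamma_l\setminus\Gamma_{l+1})\le10e^{A^2/2}\eta/\lambda$. Since $\gamma(\Gamma^c)\le7\eta/\lambda$ and (2.1) holds on $\Gamma_{w+1}$, the bound follows.

In general, apply this result to $\Pi_M\pi$, $\Pi_ML\Pi_M$ and

$$g_M(x):=\Pi_M\int g\big(\Pi_Mx+(I-\Pi_M)\xi\big)\,d\gamma(\xi).$$

Jensen's inequality preserves the bound $\eta$. The maps $g_M$ are uniformly Lipschitz and converge pointwise to $g$, so each iterate with $l\ge1$ converges pointwise in $V$. The exceptional set is defined by strict inequalities. Fatou's lemma completes the proof. ∎

### 2.3. Generic Nondegeneracy

The following result is a Lipschitz, Gaussian version of Smale's finite-dimensional reduction [20].

**Proposition 2.5.** Let $\mu(\mathcal N)=0$. For $\mu$-almost every $a$, each solution $z^*$ of $G(z)=a$ has these properties: $z^*\notin\mathcal N$, the Gâteaux derivative $C'(z^*)$ exists, and $I+C'(z^*)$ is invertible on $V$.

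*Proof.* By (G4), we may take $\mathcal N$ to be Borel and to contain all points where $C$ is not differentiable. Choose $m$ with $\sum_{n>m}\sigma_n^2\le\frac1{25}$, and put $H:=I+(I-\Pi_m)C$. Since $H-I$ is $\frac15$-Lipschitz on $X$, the map $H$ is bijective. Its inverse is $I+h$, where $h=-(I-\Pi_m)C\circ H^{-1}$ is $\frac54$-Lipschitz into $V$. Lemma 2.2 shows that $\mu(H(\mathcal N))=0$.

The map $G^\flat:=G\circ H^{-1}=I+\Pi_mC\circ H^{-1}$ sends each slice $y+\operatorname{ran}\Pi_m$ into itself. Let $\mathcal Z$ consist of $H(\mathcal N)$ and all points where this slice map lacks an invertible derivative. By the area formula, $G^\flat(\mathcal Z)$ is Lebesgue null in almost every slice. This image is an analytic set, so Fubini's theorem shows that it is $\mu$-null.

Let $a\notin G^\flat(\mathcal Z)$ and $G(z^*)=a$. Then $y:=H(z^*)\notin\mathcal Z$, so $z^*\notin\mathcal N$. Suppose $v+C'(z^*)v=0$. Then $H'(z^*)v=\Pi_mv$, and

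$$G^\flat(y+\tau\Pi_mv)=G(z^*+\tau v)+o(\tau)=a+o(\tau).$$

Hence $\Pi_mv=0$. Thus $v=-(I-\Pi_m)C'(z^*)v$, which gives $\|v\|\le\frac15\|v\|$ and $v=0$. Since $C'(z^*)$ is compact on $V$, injectivity implies invertibility. ∎

A Lipschitz map that is Gâteaux differentiable at a point is differentiable there uniformly over compact sets of directions. The unit ball of $V$ is compact in $X$. For $a$ as in Proposition 2.5, the map $R:V\to V$ is therefore Fréchet differentiable at each zero $v^*$, and

$$|v-v^*|=O(|R(v)|)\quad\text{as }v\to v^*.\tag{2.2}$$

In particular, the zeros are isolated and countable.

## 3. A Randomized Secant Method

The method runs in cycles at prescribed scales. Let $t_0:=1$ and

$$t_i:=t_{i-1}e^{-\log^2(i+1)},\qquad\ell_i:=\sqrt{t_{i-1}t_i},\qquad\delta_i:=\ell_{i+2},\qquad\rho_i:=t_i/i.$$

Then $\log(1/t_i)\sim i\log^2i$. The evaluations in steps 3 and 4 below have tolerance $\delta_i=t_i^{1+o(1)}$.

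**Algorithm 1 (Randomized Secant Acceleration).** Set $\hat v_1=0$ and $E_1=E_2=E_3=0$. For $i=1,2,\dots$:

1. **Output.** Compute $\hat x_i\approx_1P(a+\hat v_i)$ with $t_i$-precision.
2. **Randomization.** Draw fresh white noises and set $p_i=a+\hat v_i+t_i\xi_i$ and $b_i=a+\delta_i\xi_i'$.
3. **Secant update.** If $i\ge4$, put $u=u_{i-3}$ and $\Delta_i=(\widetilde C(p_i+\ell_iu)-\widetilde C(p_i))/\ell_i$. Let $E_i$ be the Hilbert–Schmidt projection onto $\mathcal E$ of
$$E_{i-3}+(\Delta_i-E_{i-3}u)\langle u,\cdot\rangle_V.$$
4. **Chord loop.** Starting from $v_0=p_i-b_i$, iterate
$$R_l=v_l+\widetilde C(b_i+v_l),\qquad d_l=-(I+E_i)^{-1}R_l,\qquad v_{l+1}=v_l+d_l.$$
Stop with success at the first $l\ge1$ for which $|R_l|\le\rho_{i+1}$. Stop with failure if $I+E_i$ is singular or no $l\le\log^3(i+2)$ succeeds.
5. **Probe direction.** With probability $\frac12$, let $u_i=d_l/|d_l|$ for a uniformly chosen step taken with $l\ge1$. With probability $2^{-n-1}$, let $u_i=e_n$. Use $e_1$ if the selected vector does not exist.
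6. **Acceptance.** If the loop succeeded at $v_l$ and $|v_l-\hat v_i|\le2^{-i}$, set $\hat v_{i+1}=v_l$. Otherwise, call a *base method* to obtain $\hat v_{i+1}$ with $|R(\hat v_{i+1})|\le\rho_{i+1}$.

The loop satisfies the identities

$$v_{l+1}=(I+E_i)^{-1}\big(E_iv_l-\widetilde C(b_i+v_l)\big),\tag{3.1}$$

$$R_{l+1}=\widetilde C(b_i+v_{l+1})-\widetilde C(b_i+v_l)-E_id_l.\tag{3.2}$$

In particular, $v_l$, $R_l$ and $d_l$ lie in $V$ for $l\ge1$.

For nonconvex problems, the base method is a fixed sequence $x_k\in\operatorname{dom}\phi$ that converges strongly to a stationary point. Each call advances $k$ at least once and computes $-c(x_k)$ to within $1/k$. It returns this point as soon as an evaluation with tolerance $1/k$ certifies the bound in step 6, which happens in finite time.

A convergent run of the trust-region method, under the hypotheses of [3, Section 3], is such a sequence. For almost every $a$, so is any bounded sequence in $\operatorname{dom}\phi$ whose proximal gradients and steps tend to zero. Indeed, that sequence is precompact because $c$ is compact, and its cluster set is a connected subset of the countable stationary set.

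**Theorem 3.1 (Convergence rate).** Let Assumption 2.1 hold. For $\mu$-almost every $a$, and any base sequence converging to a stationary point, the following holds almost surely. Algorithm 1 calls the base method finitely often, and $\hat x_i$ converges to a stationary point $x^*$ of (1.1). After $N$ evaluations, the latest output satisfies

$$\|\hat x_i-x^*\|\le N^{-(1/2-o(1))N}.$$

For convex problems, the base method can instead take inexact proximal gradient steps from $\hat x_i$. The estimate then becomes uniform.

**Theorem 3.2 (Mesh independence).** Fix $\theta,M_0,\varsigma>0$ and a square-summable sequence $(\bar\sigma_n)$. There is $\epsilon_0>0$, depending only on these, with the following property.

Let Assumption 2.1 hold, in any dimension, with $\sigma_n\le\bar\sigma_n$ and $|C(a_0)|\le M_0$. Suppose $f-\frac1{2r}\|\cdot\|^2$ is convex on $\operatorname{dom}\phi$. Use the proximal gradient base method with step $r/(1+\bar\sigma_1)^2$. Then, for each $\epsilon\le\epsilon_0$, with probability at least $1-\varsigma$ over $a\sim\mu$ and the algorithm, an output within $\epsilon$ of the minimizer is produced in at most

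$$(2+\varsigma)\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}$$

evaluations.

Restricting (1.1) to a finite element space with the consistent mass matrix replaces $V$ by its orthogonal projection onto that space, with the quotient norm. This does not increase any $\sigma_n$. If $\operatorname{dom}\phi$ is bounded, one $\epsilon_0$ therefore serves all such discretizations.

### 3.1. Tracking the Derivative

Steps 3–5 depend only on the inputs $(p_i,b_i)$ and on the random numbers $U_i$ used in step 5. We first analyze them in a *reference experiment* in which the solution is Gaussian. Draw $z^*\sim\mu$ and supply the inputs

$$p_i=z^*+t_i\xi_i,\qquad b_i=y_i+C(p_{i+2}),\qquad\text{where }y_i:=z^*+\delta_i\xi_i'.\tag{3.3}$$

In this subsection, $\kappa$ denotes constants depending only on $\theta$ and an upper bound for $T$.

Let $\mathcal F_i$ be generated by $p_j$ for $j\le i$, and by $y_j,U_j$ for $j\le i-2$. By induction, $E_i$ is $\mathcal F_i$-measurable, while $b_i$ and $u_i$ are $\mathcal F_{i+2}$-measurable. This is the reason for the delay in step 3.

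Coordinatewise Gaussian conditioning shows that the law of $z^*$ given $\mathcal F_i$ is $N(m_i,s_i^2)$, where

$$s_i^{-2}=\theta^{-2}+\sum_{j\le i}t_j^{-2}+\sum_{j\le i-2}\delta_j^{-2}.$$

Thus $s_i\le t_i$ and $s_i/t_i\to1$. For $j>i$, the increment $m_j-m_i$ is independent of $\mathcal F_i$ and has law $N(0,s_i^2-s_j^2)$.

Define $C_i(z):=\int C(z+s_i\xi)\,d\gamma(\xi)$. Then $|C_i-C|\le s_i\sqrt T$. By the Cameron–Martin formula, $C_i$ has a continuous derivative $\nabla C_i(z)\in\mathcal E$ along $V$. By (G4),

$$D_i:=\nabla C_i(m_i)=\mathbb E[C'(z^*)\mid\mathcal F_i].$$

This is a bounded martingale, and $z^*=\lim p_i$. Consequently,

$$\sum_i\mathbb E\|D_{i+1}-D_i\|_{HS}^2\le T,\qquad D_i\to C'(z^*)\ \text{ almost surely.}\tag{3.4}$$

**Lemma 3.3.** For each $i$, let $u^{(i)}$ be an $\mathcal F_{i-1}$-measurable unit vector of $V$. Let $\Delta_i$ be the difference quotient of step 3 in that direction, formed with $\widetilde C$ or with $C$. Then

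$$\sum_i\mathbb E|\Delta_i-D_{i-1}u^{(i)}|^2\le\kappa.$$

*Proof.* Write $u=u^{(i)}$. The quotient $\Delta_i$ differs from

$$\frac{C_i(m_i+\ell_iu)-C_i(m_i)}{\ell_i}=\int_0^1\nabla C_i(m_i+\tau\ell_iu)\,u\,d\tau$$

by at most $2(\delta_i+\|p_i-m_i\|+s_i\sqrt T)/\ell_i$. This error has second moment at most $\kappa t_i^2/\ell_i^2$.

By (G2), the conditional laws of $m_i+\tau\ell_iu$ and $m_i$ given $\mathcal F_{i-1}$ differ by at most $\kappa\ell_i/t_{i-1}$ in total variation. Since $\|\nabla C_i-D_{i-1}\|_{HS}^2\le4T$, we obtain

$$\mathbb E|\Delta_i-D_{i-1}u|^2\le2\,\mathbb E\|D_i-D_{i-1}\|_{HS}^2+\kappa e^{-\frac12\log^2(i+1)}.$$

Summing and using (3.4) proves the claim. ∎

Let $\omega_i$ be the largest value of $|(E_i-D_i)d_l|/|d_l|$ over the steps of cycle $i$ with $l\ge1$. Set $\omega_i=0$ if there are none.

**Proposition 3.4.** In the reference experiment,

$$\sum_i\frac{\mathbb E\,\omega_i^2}{\log^3(i+2)}\le\kappa,\qquad\sum_i\mathbb E|(E_i-D_i)e_n|^2\le2^n\kappa\quad\text{for every }n.$$

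Moreover, $E_i\to C'(z^*)$ in Hilbert–Schmidt norm almost surely.

*Proof.* Put $u=u_{i-3}$. The rank-one update changes the operator only along $u$. The projection does not increase the distance to $D_i\in\mathcal E$. Hence

$$\|E_i-D_i\|_{HS}^2\le\|E_{i-3}-D_i\|_{HS}^2-|(E_{i-3}-D_i)u|^2+|\Delta_i-D_iu|^2.$$

Because $E_{i-3}$ is $\mathcal F_{i-3}$-measurable, martingale orthogonality gives

$$\mathbb E\|E_{i-3}-D_i\|_{HS}^2=\mathbb E\|E_{i-3}-D_{i-3}\|_{HS}^2+\mathbb E\|D_i-D_{i-3}\|_{HS}^2.$$

Sum over $i$ and use (3.4) and Lemma 3.3. This bounds $\sum_i\mathbb E|(E_i-D_{i+3})u_i|^2$. A further use of (3.4) gives

$$\sum_i\mathbb E|(E_i-D_i)u_i|^2\le\kappa.$$

The number $U_i$ is independent of $E_i$, $D_i$ and the steps of cycle $i$. Averaging over it proves both inequalities.

The second inequality shows that each column of $E_i-D_i$ tends to zero almost surely. The $n$-th column is bounded by $2\sigma_n$, so dominated convergence and (3.4) give the last assertion. ∎

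### 3.2. Length of the Chord Loop

Fix $\beta\ge1$ and $\chi\in(0,\frac14)$, on which constants may now also depend. Call cycle $i$ *regular* if

$$\|(I+E_i)^{-1}\|_{V\to V}\le\beta\quad\text{and}\quad\|E_i-D_i\|_{HS}\le\frac1{16\beta}.$$

This event belongs to $\mathcal F_i$. Call the cycle *slow* unless its loop succeeds at some $l\le w_i$, where

$$w_i:=\Big\lceil\frac{2\log i}{1-4\chi}\Big\rceil.$$

**Proposition 3.5.** There are constants $\kappa>0$ and $\nu\in(0,1)$ such that the expected number of regular slow cycles among the first $j$ is at most $\kappa j^{1-\nu}$.

*Proof.* It suffices to treat large $i$. Condition on $\mathcal F_i$ and assume that cycle $i$ is regular. Put

$$B:=I+E_i,\qquad s:=\sqrt{s_i^2-s_{i+2}^2},\qquad x:=(m_{i+2}-m_i)/s.$$

Then $x$ has law $\gamma$.

Consider the comparison iteration $\bar v_l$ obtained from (3.1) by replacing $\widetilde C$ with $C_{i+2}$, and $b_i$ with $\bar b:=m_{i+2}+C_{i+2}(m_{i+2})$. Start it at $\bar v_0=p_i-\bar b$. Substitution shows that

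$$h_l:=(\bar b+\bar v_l-m_{i+2})/s$$

obeys the recursion of Proposition 2.4, with

$$\pi=\frac{p_i-m_i}s,\qquad L=B^{-1}(E_i-D_i),\qquad g(x)=B^{-1}\Big(\frac{C_{i+2}(m_i+sx)}s-D_ix\Big).$$

Here $\nabla g(x)=B^{-1}(D_{i+2}-D_i)$. We may therefore take

$$\eta_i^2=\beta^2\,\mathbb E\big[\|D_{i+2}-D_i\|_{HS}^2\mid\mathcal F_i\big],\qquad\text{so that}\quad\sum_i\mathbb E\,\eta_i^2\le2\beta^2T.$$

Set $\lambda_i:=i^{-1/2+\chi}$ and $A_i:=\sqrt{\chi\log i}$. We bound the expected number of regular cycles $i\le j$ in which each of four events occurs.

- **$\omega_i>\lambda_i$.** By Proposition 3.4, the count is at most $\kappa j^{1-2\chi}\log^3(j+2)$.
- **$|h_1|\ge A_i$.** We have $|h_1|\le4\beta\|\pi-x\|$. Unconditionally, $\pi-x=(p_i-m_{i+2})/s$ is a bounded multiple of a white noise. By (G1), the event has probability at most $2i^{-1/\kappa}$.
- **$|h_1|<A_i$, but (2.1) fails for $\lambda_i$ and $w_i$.** By Proposition 2.4 and the Cauchy–Schwarz inequality, the count is at most
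$$17\sum_{i\le j}w_i\,i^{(1-\chi)/2}\,\mathbb E\,\eta_i\le\kappa j^{1-\chi/2}\log(j+2).$$
- **$\|R_0\|>it_i$ or $\|b_i-\bar b\|>i\delta_i$.** The two norms have second moments at most $\kappa t_i^2$ and $\kappa\delta_i^2$, so the probabilities are summable.

It remains to show that a regular cycle avoiding these events is not slow. Suppose its loop reaches $l=w_i$. By (3.1),

$$|v_{l+1}-\bar v_{l+1}|\le\beta\big(2\|v_l-\bar v_l\|+\kappa i\delta_i\big).$$

Since $w_i=O(\log i)$, it follows that $|v_l-\bar v_l|\le i^\kappa\delta_i$ for $1\le l\le w_i$. For $1\le l<w_i$, equation (3.2) then gives

$$R_{l+1}=(D_i-E_i)d_l+sB\big(g(x+h_{l+1})-g(x+h_l)\big)+O(i^\kappa\delta_i)\quad\text{in }V.$$

Using $\omega_i\le\lambda_i$, (2.1) and $|d_l|\le\beta|R_l|$, we find

$$|R_{l+1}|\le\kappa\lambda_i|R_l|+i^\kappa\delta_i.$$

Equation (3.2) with $l=0$ gives $|R_1|\le\kappa it_i$. Thus

$$|R_{w_i}|\le t_i\exp\Big(-(1+o(1))\frac{1-2\chi}{1-4\chi}\log^2i\Big)+i^\kappa\delta_i.$$

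Both terms are $o(\rho_{i+1})$, uniformly in the problem. The loop therefore succeeds at $l=w_i$ once $i$ exceeds a constant. ∎

### 3.3. Proofs of the Main Theorems

We return to Algorithm 1 through the *centered inputs*

$$p_i=z^*+t_i\xi_i,\qquad b_i=G(z^*)+\delta_i\xi_i'.\tag{3.5}$$

These arise from (3.3) by shifting $\xi_i'$ by $k_i'=(C(z^*)-C(p_{i+2}))/\delta_i$. The shifts do not depend on the noises $\xi'$, and

$$\mathbb E\sum_i|k_i'|^2\le T\sum_it_{i+2}^2/\delta_i^2<\infty.\tag{3.6}$$

*Proof of Theorem 3.1.* Let $N_j$ count the evaluations in steps 1–5 of the first $j$ cycles. In the reference experiment, almost surely, invertibility of $I+C'(z^*)$ implies

$$E_i\to C'(z^*)\quad\text{and}\quad N_j\le(2+o(1))\,j\log j.\tag{3.7}$$

To see this, note that Proposition 3.4 makes all late cycles regular for some integer $\beta$. Proposition 3.5, Markov's inequality and the Borel–Cantelli lemma along $j=2^n$ leave only $O(j^{1-\nu/2})$ slow cycles. Each costs $O(\log^3j)$, and every other cycle costs at most $w_i+4$. Letting $\chi\downarrow0$ through rationals gives (3.7).

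By (G3) and (3.6), the same statement holds for the inputs (3.5). By Fubini's theorem, it holds almost surely for each fixed $z^*$ outside a $\mu$-null set $\mathcal N$. Apply Proposition 2.5 to this set, and fix $a$ satisfying its conclusion.

Now run Algorithm 1. Almost surely, $\|\xi_i\|\le i$ and $\|\xi_i'\|\le i$ for large $i$. Step 6 then gives $|R(\hat v_i)|=O(\rho_i)$. Accepted moves are summable, and the points returned by the base method converge. Hence $\hat v_i$ converges to a zero $v^*$ of $R$, whether the base method is called finitely or infinitely often. By (2.2),

$$|\hat v_i-v^*|=O(t_i/i).$$

For any fixed zero $v^*$, the actual inputs are (3.5) with $z^*=a+v^*$ and with $\xi_i$ shifted by $k_i=(\hat v_i-v^*)/t_i$. This shift is determined by earlier cycles. It is square summable on the event $\hat v_i\to v^*$. There are only countably many zeros, so (G3) shows that (3.7) holds almost surely at the actual limit.

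Next we show that late cycles are accepted. From (3.1),

$$v_{l+1}-v^*=(I+E_i)^{-1}\big[E_i(v_l-v^*)-C(a+v_l)+C(a+v^*)\big]+O(i\delta_i)\quad\text{in }V.$$

Taking $l=0$ gives $|v_1-v^*|=O(it_i)$. For $l\ge1$ and large $i$, Fréchet differentiability at $v^*$ and (3.7) give

$$|v_{l+1}-v^*|\le\tfrac12|v_l-v^*|+O(i\delta_i).$$

The loop thus succeeds within $O(\log^2i)$ steps, at a point within $2^{-i}$ of $\hat v_i$. The base method is therefore called finitely often and adds a finite number of evaluations.

Finally, $\|\hat x_i-x^*\|=O(t_i)$ for $x^*=P(a+v^*)$. If $\hat x_i$ is the latest output after $N$ evaluations, then $N\le(2+o(1))\,i\log i$. Hence

$$\log(1/t_i)\sim i\log^2i\ge(\tfrac12-o(1))N\log N.\qquad∎$$

*Proof of Theorem 3.2.* Constants now depend only on $(\bar\sigma_n)$, $\theta$, $M_0$, $\varsigma$ and $\chi$.

**Stability.** The map $c$ is monotone, so $I+c$ is 1-strongly monotone and $(1+\bar\sigma_1)$-Lipschitz. The base step is thus a contraction with factor $(1-(1+\bar\sigma_1)^{-2})^{1/2}$. The same argument with $\tau c$ in place of $c$ shows that $G_\tau:=I+\tau C$ is bijective for $\tau\in[0,1]$. Firm nonexpansivity and monotonicity give

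$$\|Pz-Pz'\|^2\le\langle Pz-Pz',\,G_\tau z-G_\tau z'\rangle.$$

Therefore $C\circ G_\tau^{-1}:X\to V$ is 1-Lipschitz, and

$$|v|\le(1+\bar\sigma_1)\,|G(z+v)-G(z)|\qquad(z\in X,\ v\in V).\tag{3.8}$$

**Regular cycles.** Take $\beta=6(1+\bar\sigma_1)$ in the reference experiment. By (3.8), an exact difference quotient in a unit direction $u$ satisfies $|u+\Delta_i|\ge6/\beta$.

Whenever some unit vector satisfies $|(I+D_{i-1})u|<2/\beta$, choose one measurably from a countable dense set. For that vector, $|\Delta_i-D_{i-1}u|\ge4/\beta$. By Lemma 3.3, this occurs for at most $\kappa$ indices in expectation. In addition,

$$\|E_i-D_i\|_{HS}^2\le\sum_{n\le m}|(E_i-D_i)e_n|^2+4\sum_{n>m}\bar\sigma_n^2.$$

Fixing $m$ large and using Proposition 3.4, we see that $\|E_i-D_i\|_{HS}>1/(16\beta)$ also occurs at most $\kappa$ times in expectation. All remaining cycles are regular.

Let $\mathcal B_j$ be the event that more than $j^{1-\nu/2}$ of the first $j$ cycles are slow. By Proposition 3.5, $\mathbb P(\mathcal B_j)\le\kappa j^{-\nu/2}$. By (G3) and (3.6), its probability also tends to zero uniformly for the inputs (3.5) with $z^*\sim\mu$.

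**The law of the solution.** Choose an integer $q\ge4(\sum_n\bar\sigma_n^2)^{1/2}$. Then $G^{-1}$ is the composition of the maps

$$G_{(n-1)/q}\circ G_{n/q}^{-1}=I-\tfrac1q\,C\circ G_{n/q}^{-1},\qquad n=1,\dots,q.$$

Part 2 of Lemma 2.2 applies to each of them. Furthermore,

$$|C(G_\tau^{-1}y)|\le(1+\bar\sigma_1)M_0+\|y-a_0\|.$$

By (G1), sets of small $\mu$-measure have uniformly small preimages under each factor, and hence under $G^{-1}$. Apply this to the set of $z^*$ for which the conditional probability of $\mathcal B_j$ exceeds a fixed threshold. It follows that $\mathbb P(\mathcal B_j)\to0$ uniformly for the inputs (3.5) with $z^*=G^{-1}(a)$ and $a\sim\mu$.

**The actual run.** With probability at least $1-\varsigma/2$, we have $\|a-a_0\|\le\kappa$ and $\|\xi_i'\|\le\kappa i$ for all $i$. On this event, (3.8) gives $|\hat v_i-v^*|\le\kappa t_i/i$ for all $i$. By (G3), the intersection of this event with $\mathcal B_j$ has probability at most $\varsigma/2$ for all $j$ above a uniform threshold.

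On the same event, (3.8) shows that every successful loop with $i\ge\kappa$ is accepted. A base call in cycle $i$ starts within $\kappa t_i$ of the minimizer. With tolerances a small multiple of $\rho_{i+1}$, it meets the bound in step 6 after $O(\log^2(i+2))$ evaluations.

Thus, with probability at least $1-\varsigma$, the first $j$ cycles cost at most $\big(\frac2{1-4\chi}+o(1)\big)j\log j$ evaluations and give error at most $\kappa t_j$. Choose $\chi$ small, and take the least $j$ with $\kappa t_j\le\epsilon$. Then $j\log j\sim\log(1/\epsilon)/\log\log(1/\epsilon)$, which proves the theorem. ∎

## 4. Lower Bounds

In this section, algorithms may be randomized, know $a$, and receive exact answers. The output after $N$ calls is $x_N$. We take $r=1$ in (1.1).

### 4.1. Optimality of the Exponent

**Theorem 4.1.** Let $X=\mathbb R$, $f(x)=-x^2/2$ and $a\sim\mu$. Suppose a call $(t,z)$ with $t\ge0$ returns $p=\operatorname{Prox}_{t\phi}(z)$, $\phi(p)$ and $\phi'(p)$. For every algorithm there is a convex $\phi$, with $f+\phi$ strongly convex and $\phi'$ Lipschitz, such that with probability at least $9/10$,

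$$\|x_N-x^*\|\ge N^{-(1/2+o(1))N}.$$

Calls with $t=0$ are value and gradient calls for $f+\phi$. The bound therefore also applies to the convex class of Theorem 3.2, by treating all of $f+\phi$ as the smooth term.

*Proof.* Here $|\cdot|$ is the absolute value. Let $\psi$ be continuous and 1-periodic, with $\psi(0)=0$ and slopes $1,-1,-1,1$ on the quarters of $[0,1]$. Let $\alpha_j$ be proportional to $(j+2)^{-1/2}/\log(j+2)$, with $\sum_{j\ge0}\alpha_j^2=1/160$. Attach independent uniform variables $\zeta_Q\in[-1,1]$ to all intervals $Q=4^{-j}[n,n+1]$ with $j\ge0$.

Construct $S$ from the identity as follows. At stage $j$, add $\alpha_j\zeta_Q4^{-j}\psi(4^jb)$ on each interval $Q$ of length $4^{-j}$ whose current slope is within $\frac14$ of 1. The limit has slopes in $[\frac12,\frac32]$. Set

$$\phi(x):=\tfrac12x^2+\int_0^xS^{-1}.$$

Then $x^*=S(a)$.

Fix an irrational $a$. Let $Q_j$ be the interval of length $4^{-j}$ containing it, and write

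$$\zeta_j=\zeta_{Q_j},\qquad\psi_j=|\psi(4^ja)|,\qquad\lambda_j=\alpha_j4^{-j}\psi_j.$$

By Birkhoff's theorem, almost every $a$ satisfies

$$\sum_{j<n}\psi_j^{-1/2}\le\kappa_an\quad\text{for all }n.\tag{4.1}$$

By Kolmogorov's inequality, with probability at least $9/10$ the construction never stops along $(Q_j)$. On that event, $x^*$ equals

$$\tilde x:=a+\sum_j\alpha_j\zeta_j4^{-j}\psi(4^ja).$$

Let $\mathcal H_j$ be generated by the algorithm's random numbers, all $\zeta_Q$ with $a\notin Q$, and $\zeta_0,\dots,\zeta_{j-1}$. Given $\mathcal H_j$, the density of $\tilde x$ is at most $1/(2\lambda_j)$. Each added function vanishes at the endpoints of its interval and has integral zero. Hence $\mathcal H_j$ determines $S$ and its primitive outside the interior of $Q_j$.

The $k$-th call returns $p=S(b_k)$, where $(1+t)S(b_k)+tb_k=z$. Set $j_0=0$, and let $j_k$ be the least $j>j_{k-1}$ with $b_k\notin Q_j$. Whether $b_k\notin Q_j$ can be decided from $S$ at the endpoints of $Q_j$. In that case $\mathcal H_j$ determines the entire answer, since $\int_0^pS^{-1}=pb_k-\int_0^{b_k}S$. Thus $j_k$ is a stopping time, and the first $k$ answers are $\mathcal H_{j_k}$-measurable.

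Put $q_k:=(z-ta)/(1+t)$, which is known before the $k$-th answer. The density bound shows that

$$Y_k:=\log^+\big(\lambda_{j_{k-1}}/|q_k-\tilde x|\big)$$

satisfies $\mathbb P(Y_k>y)\le e^{-y}$, where $Y_k:=0$ if $j_{k-1}=\infty$. Hence $\mathbb E(\sum_{k\le N}Y_k)^2\le2N^2$. The Borel–Cantelli lemma along $N=2^n$ gives $\sum_{k\le N}Y_k=o(N\log N)$ almost surely.

Work on the event that the construction never stops. There $|q_k-\tilde x|\le\frac52|b_k-a|$, so every $j_k$ is almost surely finite. Either $j_k=j_{k-1}+1$ or $b_k\in Q_{j_k-1}$. In both cases,

$$4^{j_k-j_{k-1}}\le\frac{10\,e^{Y_k}}{\alpha_{j_{k-1}}\psi_{j_{k-1}}}.$$

Jensen's inequality and (4.1) give $\sum_{k\le N}\log(1/\psi_{j_{k-1}})\le2N\log(\kappa_aj_N/N)$. Taking logarithms above and summing yields

$$\frac{j_N}N\log4\le\Big(\frac12+o(1)\Big)\log N+4\log\frac{j_N}N.$$

Hence $j_N\log4\le(\frac12+o(1))N\log N$.

The output $x_N$ is $\mathcal H_{j_N}$-measurable. By the density bound and the Borel–Cantelli lemma, $|x_N-\tilde x|\ge N^{-2}\lambda_{j_N}$ for all large $N$. By (4.1), $\log(1/\lambda_j)=j\log4+O(\log j)$. This proves the estimate for random $\phi$, and Fubini's theorem supplies a fixed $\phi$. ∎

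### 4.2. Sharpness of the Hilbert–Schmidt Condition

Let $X=\ell^2$ and $|v|^2=\sum_nn^{2s}v_n^2$, so that $\sigma_n=n^{-s}$. The embedding is Hilbert–Schmidt exactly when $s>\frac12$. Write $a^{(k)}$ for the coordinates of $a$ with $2^k\le n<2^{k+1}$.

**Theorem 4.2.** Let $0<s<\frac12$. Suppose that, almost surely, $\|a^{(k)}\|\ge e^{-2^k}$ for all large $k$. For every algorithm using values and gradients of $f$, there is a symmetric operator $Q$ with $\|Q\|\le\frac12$ and $|Qx|\le\|x\|$ for which the following holds. With $f(x)=\frac12\langle x,x+Qx\rangle$ and $\phi=0$, almost surely

$$\|x_N-x^*\|\ge N^{-(s+o(1))N}.$$

The hypothesis on $a$ holds for independent Gaussian coordinates whose variances decay like a power of $n$. Given $p>2$, any $s\in(\frac1p,\frac12)$ yields an embedding of Schatten class $p$ for which the exponent $\frac12$ is unattainable.

*Proof.* On block $k$, of dimension $d=2^k$, take an independent Gaussian orthogonal matrix $W_k$ with off-diagonal variance $1/d$. Put $Q_k=\tau W_k$ with $\tau=\frac18(2d)^{-s}$. If $\|W_k\|>4$, an event of probability $e^{-\Omega(d)}$, put $Q_k=0$ instead. Then $Q=\bigoplus_kQ_k$ satisfies the stated bounds.

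Given $N$, choose the block with $8(N+1)\le d<16(N+1)$ and reveal all other blocks. Unless $\|W_k\|>4$, each call reveals at most one product with $B:=I+\tau W_k$. Treat $x_N$ as a further query, and orthonormalize the queries in this block to obtain $q_1,\dots,q_{N+1}$.

By rotational invariance, as in [19], the component of $W_kq_{l+1}$ orthogonal to $q_1,\dots,q_{l+1}$ is conditionally centered Gaussian with covariance $I/d$. Its component orthogonal also to $a^{(k)}$ and $Z_l:=\operatorname{span}\{Bq_1,\dots,Bq_l\}$ has at least $3d/4$ degrees of freedom. Except with probability $Ne^{-\Omega(N)}$, this component has norm at least $\frac12$ for every $l\le N$.

Put $\varrho_l:=\operatorname{dist}(a^{(k)},Z_l)$. Computing a Gram determinant in two orders gives

$$\varrho_{l+1}\operatorname{dist}(Bq_{l+1},Z_l)=\varrho_l\operatorname{dist}\big(Bq_{l+1},Z_l+\mathbb Ra^{(k)}\big)\ge\tfrac\tau2\varrho_l.$$

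Since $\|B\|\le\frac32$, we obtain

$$\|x_N-x^*\|\ge\tfrac23\varrho_{N+1}\ge\tfrac23(\tau/3)^{N+1}\|a^{(k)}\|\ge N^{-(s+o(1))N}.$$

The exceptional probabilities are summable in $N$. The Borel–Cantelli lemma and Fubini's theorem complete the proof. ∎

The best exponent for $s\le\frac12$ is not determined here.
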